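# Blind Spots of PQMass: The Number of Reference Points Needed to Distinguish All Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

PQMass compares two distributions through the masses they assign to the Voronoi cells of a few reference points, which are drawn from the distributions themselves. We ask how many reference points are needed before no pair of distinct distributions can escape the test. For Euclidean distance on $\mathbb R^d$, the answer is exactly $d+1$. With that many points drawn from the mixture, the retessellated permutation test is consistent against every pair of distinct Borel probability measures. With $d$ or fewer, some distributions with disjoint supports agree on every cell of every possible tessellation. The answer depends strongly on the distance. For every norm, $3^d$ points suffice, but some norms require $2^{d-7}$, and exponentially many can be required by norms within 1% of the Euclidean one. For edit distance, no finite number suffices.

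## 1 Introduction

Validating a generative model often comes down to deciding whether generated and real samples have the same distribution. PQMass (Lemos et al., 2025) does this by choosing $n_R$ reference points from the data, assigning each remaining sample to the nearest one, and applying a chi-squared test to the counts. Since one tessellation may miss a discrepancy, the procedure is repeated with new reference points.

Repetition helps only if some available tessellation sees the discrepancy. Lemos et al. prove that two reference points give a positive chance of this, provided the densities are smooth and the reference distribution has full support in $\mathbb R^d$. In that setting all half-spaces are available, as in the theorem of Cramér and Wold (1936). The algorithm, however, takes its reference points from the data, which may be discrete or concentrated on a manifold. The distributions being compared then restrict the regions on which they are compared.

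Related guarantees are of two kinds. **Growing partitions** recover every distribution. Györfi and Weiss (2021) show that averages over sampled Voronoi cells converge in $L^1$ in any separable metric space. Hence each pair of distributions is distinguished for some $n_R$, but that number depends on the pair. **Other regions** can be easier to analyse. The ball divergence (Pan et al., 2018) uses balls determined by two data points, and Ting et al. (2020) study injectivity of a kernel embedding built from random hyperspheres, for positive densities. Two nearby points determine a small ball, whereas their Voronoi cells are half-spaces. We know of no earlier result giving a fixed $n_R$ that works for all pairs.

In this work, we study the least such number and establish the following:

1. For Euclidean distance it is $d+1$. This many points can be necessary even for smooth densities on a one-dimensional manifold.
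2. It is finite for every norm, and its worst-case value over norms is $2^{\Theta(d)}$.
3. It is at most $2d+1$ for $L^\infty$, lies between $d+1$ and $O(d\log d)$ for $L^1$, and is infinite for edit distance.

In particular, a degenerate metric is not the only way for the test to fail. The common choice $n_R=100$ has exact blind spots in every Euclidean dimension $d\ge100$.

## 2 Theory and methods

Let $p,q$ be Borel probability measures on $\mathbb R^d$, and put
$$r=(p+q)/2,\qquad \mu=p-q.$$
Fix a norm $\|\cdot\|$ with closed balls $B(a,\varepsilon)$. We write $|\cdot|$ for the Euclidean norm and $k$ for $n_R$.

Reference points $z_1,\dots,z_k$ define Voronoi cells $R_1,\dots,R_k$, with ties going to the lower index. Thus
$$R_1=\bigcap_{j\ge2}H(z_1,z_j),\qquad H(a,b)=\{x:\|x-a\|\le\|x-b\|\}.$$

### 2.1 Separation and blindness

**Choice of reference points.** In the *mixture scheme*, the $z_j$ are i.i.d. from $r$. In the *$(k_1,k_2)$ scheme*, they are independent, the first $k_1\ge1$ from $p$ and the remaining $k_2\ge1$ from $q$. Lemos et al. propose the mixture, and their pseudocode uses the even split $(\lfloor k/2\rfloor,\lceil k/2\rceil)$.

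A scheme *separates* $p$ and $q$ if, with positive probability, $\mu(R_j)\ne0$ for some $j$. The *threshold* $\kappa$ of a distance is the least integer such that the mixture scheme separates all pairs $p\ne q$ whenever $k\ge\kappa$.

A pair $p\neq q$ is *$k$-blind* if all cells have $\mu$-mass zero for every list of at most $k$ reference points in $\operatorname{supp}r$. Such a pair defeats every rule for choosing $k$ reference points from the data, and shows that $\kappa>k$.

**Theorem 2.1.** *For Euclidean distance on $\mathbb R^d$, $\kappa=d+1$. More precisely:*

*(a) Every pair $p\ne q$ is separated by the mixture scheme if $k\ge d+1$, and by the $(k_1,k_2)$ scheme if $k_2\ge d$.*

*(b) There is a $d$-blind pair with disjoint finite supports. For $d\ge2$, there is also a $d$-blind pair with smooth positive densities on a finite union of disjoint circles.*

**Theorem 2.2.**

*(a) Every norm on $\mathbb R^d$ has $\kappa\le3^d$.*

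*(b) Some norm on $\mathbb R^d$ has $\kappa\ge2^{d-7}$.*

*(c) For each $\varepsilon>0$ there is $c>0$ such that, for all large $d$, some norm with $|x|/(1+\varepsilon)\le\|x\|\le|x|$ has $\kappa\ge e^{cd}$.*

We prove the upper bounds in this section and construct the blind pairs in §3.

### 2.2 Finding an unbalanced cell

We first find points near which $p$ outweighs $q$. We then enclose such a point in a cell with a bounded number of walls.

We use the Lebesgue–Besicovitch theorem for balls of a norm (Federer, 1969, §§2.8–2.9). It states that for $f\in L^1(r)$ and $r$-almost every $a$,
$$\lim_{\varepsilon\to0}\frac1{r(B(a,\varepsilon))}\int_{B(a,\varepsilon)}|f-f(a)|\,dr=0,\qquad \liminf_{\varepsilon\to0}\frac{r(B(a,\varepsilon))}{\varepsilon^d}>0.\tag{1}$$

**Lemma 2.3.** *If $p\ne q$, there is a set $A$ with $p(A)>0$ and the following property. For each $a\in A$, there is $\varepsilon>0$ such that $\mu(U)>0$ for every Borel set $U$ with $B(a,\varepsilon/3)\subseteq U\subseteq B(a,\varepsilon)$.*

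*Proof.* Let $f=d\mu/dr$, and let $A$ consist of the points where $f>0$ and (1) holds. Then $p(A)\ge\mu(A)>0$.

Fix $a\in A$. There are arbitrarily small $\varepsilon$ with $r(B(a,\varepsilon/3))\ge4^{-d}r(B(a,\varepsilon))$. Otherwise $r(B(a,3^{-n}\varepsilon_0))\le4^{-nd}$ for some $\varepsilon_0$ and all $n$, contradicting the second part of (1). Along these radii, uniformly in $U$,
$$\mu(U)\ge f(a)r(U)-\int_{B(a,\varepsilon)}|f-f(a)|\,dr\ge\big(4^{-d}f(a)-o(1)\big)\,r(B(a,\varepsilon)).$$
This is eventually positive. ∎

The next lemma adapts the cone-covering argument of Stone (1977).

**Lemma 2.4.** *Let $Q$ be closed, $a\in\mathbb R^d$ and $\varepsilon>0$. There are $N\le3^d-1$ open sets $O_1,\dots,O_N$, each meeting $Q$, such that for any $b_i\in O_i$, the set $V=\bigcap_iH(a,b_i)$ satisfies*
$$B(a,\varepsilon/3)\subseteq V,\qquad V\cap Q\subseteq B(a,\varepsilon).$$

*Proof.* Translate so that $a=0$. Choose $0<\eta<1/3$ with $((3-\eta)/(1-\eta))^d<3^d+1$. Put $Q_0=\{x\in Q:\|x\|\ge\varepsilon\}$. While the closed set $Q_{i-1}$ is nonempty, choose $c_i\in Q_{i-1}$ of least norm and set
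$$Q_i=\{x\in Q_{i-1}:\|x-c_i\|\ge\|x\|-\eta\|c_i\|\}.$$
Write $u_i=c_i/\|c_i\|$. For $i<j$,
$$\|c_j\|-\eta\|c_i\|\le\|c_j-c_i\|\le\|c_j\|-\|c_i\|+\|c_i\|\,\|u_j-u_i\|,$$
so $\|u_j-u_i\|\ge1-\eta$. The balls of radius $(1-\eta)/2$ about $0$ and the $u_i$ therefore have disjoint interiors, and they lie in $B(0,(3-\eta)/2)$. Comparing volumes shows that the process stops after $N\le3^d-1$ steps.

Let $O_i$ be the open ball of radius $\eta\varepsilon$ about $c_i$. Each $x\in Q_0$ is removed at some step $i$, and then $\|x-b_i\|<\|x\|$. Hence $V\cap Q_0=\emptyset$. Also $\|b_i\|\ge2\varepsilon/3$, which gives $B(0,\varepsilon/3)\subseteq H(0,b_i)$. ∎

### 2.3 Reducing the number of walls

Let $\nu$ be the supremum of the $N$ for which there are $a,b_1,\dots,b_N$ such that the pattern $(\mathbf 1_{H(a,b_i)}(x))_{i\le N}$ takes all $2^N$ values as $x$ varies. This is a Vapnik–Chervonenkis dimension.

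The following identity is the algebraic step in a known proof of Sauer's lemma (Frankl and Pach, 1983; Smolensky, 1997). For half-spaces, see also Naiman and Wynn (1997).

**Lemma 2.5.** *The indicator of $\bigcap_{i\le N}H(a,b_i)$ is a linear combination of the indicators of $\bigcap_{i\in I}H(a,b_i)$ with $|I|\le\nu$. The empty intersection is $\mathbb R^d$.*

*Proof.* Write $h_i=\mathbf 1_{H(a,b_i)}$. If $|I|>\nu$, some pattern on $I$ never occurs. Thus
$$\prod_{i\in J}h_i\prod_{i\in I\setminus J}(1-h_i)=0$$
for some $J\subseteq I$. Expanding expresses $\prod_{i\in I}h_i$ through shorter products. Induct on $|I|$. ∎

**Lemma 2.6.** *We have $\nu\le d$ for $L^2$, $\nu\le2d$ for $L^\infty$, and $\nu=O(d\log 2d)$ for $L^1$.*

*Proof.* For $L^2$, each $H(a,b_i)$ has the form $\{\ell_i\ge0\}$ with $\ell_i$ affine. Any $d+1$ affine functions satisfy $\sum_i\lambda_i\ell_i\equiv c$ for some $\lambda\ne0$. Changing sign if needed, we may assume that either $c<0$, or $c=0$ and some $\lambda_i<0$. In both cases no point has $\ell_i\ge0$ exactly for those $i$ with $\lambda_i\ge0$.

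For $L^\infty$, the pattern at $x$ records which $b_i$ lie in an open cube about $x$. Among $2d+1$ points, choose at most $2d$ attaining all coordinate minima and maxima. Any cube containing these contains the rest, so some pattern is missing.

For $L^1$, the coordinates of $a,b_1,\dots,b_N$ divide space into at most $(N+2)^d$ boxes. On each box, all the functions $\|x-b_i\|-\|x-a\|$ are affine. By the first paragraph and Sauer's lemma, each box gives at most $\sum_{j\le d}\binom Nj\le(N+1)^d$ patterns. Obtaining every pattern therefore requires $2^N\le(N+2)^{2d}$. ∎

**Repeated reference points.** To use Lemma 2.5, we must pass from cells with exactly $s$ walls to cells with fewer. Repeating a reference point does this, but repetition may have probability zero, and cell masses need not depend continuously on the points. We instead use continuity in the indicator functions.

**Lemma 2.7.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in a separable metric space $E$. If $F:E^s\to\mathbb R$ is continuous and $F(\xi_1,\dots,\xi_s)=0$ almost surely, then almost surely $F(\xi_{i_1},\dots,\xi_{i_s})=0$ for all indices, including repeated ones.*

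*Proof.* Let $\Sigma$ be the support of the common law. If $F$ were nonzero at a point of $\Sigma^s$, it would be nonzero on a product of balls of positive probability. So $F$ vanishes on $\Sigma^s$, and almost surely every $\xi_i$ lies in $\Sigma$. ∎

Below, $E$ consists of the $[0,1]$-valued functions in $L^1$ of a Borel probability measure on a Euclidean space. This space is separable. The random indicators we use are measurable elements of it, since their distances to any fixed function are measurable by Fubini's theorem.

### 2.4 Consistency guarantees: How many points are enough?

**Proposition 2.8.** *Let $p\ne q$ and $s\ge\min(\nu,3^d-1)$. Then $p$ and $q$ are separated by the $(k_1,s)$ scheme for every $k_1\ge1$, and by the mixture scheme with $k=s+1$.*

*Proof.* Start with the $(1,s)$ scheme, and suppose that $\mu(R_1)=0$ almost surely. By Fubini's theorem, we can fix $a$ in the set $A$ of Lemma 2.3 such that, for i.i.d. $b_1,b_2,\ldots\sim q$,
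$$\mu\Big(\bigcap_{i\le s}H(a,b_i)\Big)=0\quad\text{almost surely}.$$
Apply Lemma 2.7 to $\xi_i=\mathbf 1_{H(a,b_i)}\in L^1(r)$ and $F(h_1,\dots,h_s)=\int h_1\cdots h_s\,d\mu$. This function is continuous because $|\mu|\le2r$. We obtain, almost surely,
$$\mu\Big(\bigcap_{i\in I}H(a,b_i)\Big)=0\tag{2}$$
for all $I$ with $1\le|I|\le s$. Equation (2) also holds for $I=\emptyset$, since $\mu(\mathbb R^d)=0$. It follows that (2) holds whenever $|I|\le3^d-1$: directly if $s\ge3^d-1$, and by Lemma 2.5 if $s\ge\nu$.

Take $\varepsilon$ from Lemma 2.3 and apply Lemma 2.4 with $Q=\operatorname{supp}q$. Almost surely the sequence $(b_i)$ visits each of the resulting open sets. Hence some intersection $V$ covered by (2) satisfies the conclusion of Lemma 2.4. Since $q(V\setminus B(a,\varepsilon))=0$,
$$\mu(V)\ge\mu(V\cap B(a,\varepsilon))>0.$$
This contradiction shows that $\mu(R_1)\neq0$ with positive probability in the $(1,s)$ scheme.

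The mixture case follows because $p\otimes q^{\otimes s}\ll r^{\otimes(s+1)}$.

Finally, suppose that the $(k_1,s)$ scheme fails to separate. With reference points $a_i\sim p$ and $b_j\sim q$, the union of its first $k_1$ cells is $\bigcup_i\bigcap_jH(a_i,b_j)$. Apply Lemma 2.7 in $L^1(r\otimes q^{\otimes s})$ to
$$\xi_i(x,\mathbf b)=\prod_{j\le s}\mathbf 1_{H(a_i,b_j)}(x),\qquad F(h_1,\dots,h_{k_1})=\int\Big|\int\max_i h_i(x,\mathbf b)\,d\mu(x)\Big|\,dq^{\otimes s}(\mathbf b).$$
It gives $F(\xi_1,\dots,\xi_1)=0$ almost surely. This says that $\mu(R_1)=0$ almost surely in the $(1,s)$ scheme, which we have excluded. ∎

Together with Lemma 2.6, this proves Theorems 2.1(a) and 2.2(a), as well as the upper bounds for $L^1$ and $L^\infty$.

**From separation to power.** Take independent samples of sizes $m,n$ from $p,q$, and $T$ independent tessellations built from held-out reference points. Let $S$ be the average of their Pearson statistics $\chi^2_{\rm PQM}$, with empty cells omitted. Lemos et al. suggest calibrating such an average by permutation.

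**Proposition 2.9.** *If the scheme separates $p$ and $q$, the permutation p-value of $S$ tends to zero in probability as $m,n,T\to\infty$, at any relative rates. If it does not, each tessellation's statistic has the same law as when both samples come from $r$, for all $m,n$.*

*Proof.* Write $\hat p,\hat q,\hat r$ for the two empirical measures and the pooled one. Then
$$\chi^2_{\rm PQM}=\frac{mn}{m+n}\sum_j\frac{(\hat p(R_j)-\hat q(R_j))^2}{\hat r(R_j)}\ge\frac{mn}{m+n}\big(\hat p(R_1)-\hat q(R_1)\big)^2.$$
We have $\mathbb E|\hat p(R_1)-\hat q(R_1)-\mu(R_1)|\le m^{-1/2}+n^{-1/2}$. By the law of large numbers, the average of $(\hat p(R_1)-\hat q(R_1))^2$ over tessellations therefore converges in probability to $\mathbb E\mu(R_1)^2$. The same argument applies to each $R_j$. Under separation, one of these limits is positive, so $S\to\infty$ in probability.

Under permutation, the hypergeometric variance formula gives each statistic the mean $(k'-1)(m+n)/(m+n-1)\le2k$, where $k'$ counts the nonempty cells. By Markov's inequality the p-value is at most $2k/S$.

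Without separation, $p(R_j)=q(R_j)=r(R_j)$ almost surely for all $j$. The counts then have the same multinomial laws as under the null. ∎

**Lebesgue densities need only two points.** The dependence on dimension in Theorem 2.1 comes entirely from singular distributions.

**Proposition 2.10.** *For Euclidean distance, the mixture scheme with any $k\ge2$ separates all distinct absolutely continuous $p,q$.*

*Proof.* Suppose it does not. As in (2), Lemma 2.7 gives $\mu(H(a,b))=0$ for $r\otimes r$-almost every $(a,b)$. Hyperplanes are null, so by continuity this holds for all distinct $a,b\in\operatorname{supp}r$.

Fix a unit vector $u$ and put $G(t)=\mu\{y:\langle y,u\rangle\le t\}$. For $r$-almost every $x$, the support has Lebesgue density one at $x$. It then contains points $x\pm tu+o(t)$ as $t\to0$, and the limit of their bisectors gives $G(\langle x,u\rangle)=0$. Since $G$ is absolutely continuous,
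$$G(t)^2=2\int_{\langle x,u\rangle\le t}G(\langle x,u\rangle)\,d\mu(x)=0.$$
All one-dimensional projections of $p$ and $q$ agree, so $p=q$ by the Cramér–Wold theorem. ∎

## 3 Constructions

### 3.1 Blind pairs for standard distances

On $\{0,1\}^m$, define
$$\Delta(x,z)=\sum_{i=1}^m2^i\,\mathbf 1[x_i\ne z_i],\qquad \sigma(x)=(-1)^{\sum_i x_i}.$$
Up to scale, $\Delta$ is the XOR metric of Maymounkov and Mazières (2002). We combine it with the familiar fact that parity is balanced on every subcube of positive dimension.

**Lemma 3.1.** *Distinct reference points are never tied under $\Delta$. If there are at most $m$ distinct reference points, $\sigma$ sums to zero on each cell.*

*Proof.* For $z\ne z'$, a point is closer to $z$ exactly when it agrees with $z$ in the highest coordinate where $z$ and $z'$ differ. Otherwise it is closer to $z'$. Each nonempty cell is thus a subcube with at most $m-1$ fixed coordinates. Flipping a free coordinate preserves the cell and reverses $\sigma$. ∎

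*Proof of Theorem 2.1(b).* Take $m=d$, and let $p,q$ be uniform on $\{\sigma=1\}$ and $\{\sigma=-1\}$. The embedding $x\mapsto(2^{i/2}x_i)_i$ turns $\Delta$ into squared Euclidean distance. By Lemma 3.1 the pair is $d$-blind.

For the second example, take $m=d-2$ and use the points
$$\big(\cos\theta,\ \sin\theta,\ (2^{1+i/2}x_i)_{i\le m}\big),\qquad x\in\{0,1\}^m.$$
Give $p,q$ the densities $1\pm\frac12\sigma(x)\cos2\theta$ with respect to the uniform measure on these circles.

A squared distance is the sum of $4\Delta$ and a circular term in $[0,4]$. Distinct values of $4\Delta$ differ by at least $8$. Hence a point first selects the $\Delta$-nearest circle that carries a reference point, and then the nearest reference point on that circle. Each cell is the product of an arc and a $\Delta$-cell.

Suppose that $k\le d$, and consider a cell whose circle carries $j$ reference points. If $j\le2$, the arc is empty, a half-circle or the whole circle, and $\cos2\theta$ integrates to zero on it. If $j\ge3$, at most $k-2\le m$ circles carry reference points, and Lemma 3.1 applies. In either case the cell has $\mu$-mass zero. ∎

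**Other $L^t$ distances.** The embedding $x\mapsto(2^{i/t}x_i)_i$ gives $\kappa\ge d+1$ for every $1\le t<\infty$.

**Edit distance has no finite threshold.** Over an alphabet containing $0,1,\#$, encode $x\in\{0,1\}^m$ by writing, for each $i$, first $2^i$ copies of $x_i$ and then $L=2^{m+1}$ copies of $\#$. Substitutions show that the edit distance between the words for $x$ and $z$ is at most $\Delta(x,z)<L$. An optimal alignment therefore shifts positions by less than $L$, so it cannot match binary letters from different blocks. Every letter in a block with $x_i\ne z_i$ then costs an edit, and the distance equals $\Delta(x,z)$. Thus $m$-blind pairs exist for every $m$.

**The Voronoi Isolation Kernel has the same threshold.** This kernel (Qin et al., 2019) is the probability that two points share a Euclidean cell when $k$ centres are drawn from a law $\rho$. For i.i.d. centres, its squared maximum mean discrepancy is $\mathbb E\sum_j\mu(R_j)^2$. If $p,q\ll\rho$, then $p\otimes q^{\otimes(k-1)}\ll\rho^{\otimes k}$. By Theorem 2.1, its mean embedding is injective on $\{p:p\ll\rho\}$ for every $\rho$ if and only if $k\ge d+1$.

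### 3.2 A configuration with few clusters

The box above spends one dimension for each reference point it defeats. For general norms we will spend only three clusters per reference point, and exponentially many clusters fit in $\mathbb R^d$.

Each site $a$ will carry one atom of $p$ and one of $q$. When a tessellation splits these two atoms, the imbalance will be cancelled by *helpers* of $a$ in other clusters. The helpers and $a$ form a combinatorial cube, and each further reference point fixes at most three of its coordinates. The next lemma makes this arrangement for all sites at once. Write $[M]=\{1,\dots,M\}$.

**Lemma 3.2.** *For $M\ge3$, there are a finite set $Y$, a cluster map $\lambda:Y\to[M]$, and a symmetric $D_0:Y^2\to[0,\infty]$ that vanishes exactly on pairs in the same cluster, with the following properties.*

*Each $a\in Y$ has distinct helpers $y_w(a)$ outside its cluster, indexed by the nonempty sets $w\subseteq[M]\setminus\{\lambda(a)\}$, and:*

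*(i) No two sites are helpers of each other.*

*(ii) For every $b\ne a$, there is $J(a,b)\subseteq[M]$ of size at most three such that each $y=y_w(a)$ satisfies*
$$D_0(y,b)<D_0(y,a)\ \text{ if }w\cap J(a,b)\ne\emptyset,\qquad D_0(y,b)>D_0(y,a)\ \text{ otherwise}.$$

*Proof.* **Sites and helpers.** Let $W$ be the family of nonempty subsets of $[M]$, and fix a bijection $\tau:W\to[2^M-1]$. Let $\Gamma=\mathbb Z/(2M+1)\mathbb Z$, and regard $[M]$ as a subset of $\Gamma$. Put
$$Y=W\times\Gamma^{W\sqcup\{0\}},\qquad\lambda(w,h)=\max w.$$
With $e_0$ and $e_t$ denoting coordinate vectors, the helpers of $a=(t,g)$ are
$$y_w(a)=\big(w,\ g+(\max t)e_0+(\max w)e_t\big).$$
Mutual helpers would require $\max t+\max w=0$ in $\Gamma$, which is impossible. This proves (i).

**Distances.** For an ordered pair $y=(w,h)$, $b=(s,f)$ in different clusters, consider two conditions:

- (A) Either $\max s\in w$, or $f_0-h_0$ is an element of $w$ larger than $\max s$.
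- (B) Both $h_0-f_0=\max s$ and $h_s-f_s\in w$.

If $y$ is a helper of $b$, then (B) holds. With $L=2^{M+1}$, define $c(y,b)$ by the first applicable line:
$$c(y,b)=\begin{cases}L\max w&\text{if (A) holds},\\ L\max w+2\tau(s)-1&\text{if $y$ is a helper of $b$},\\ L\max w+2\tau(s)&\text{if (B) holds},\\ \infty&\text{otherwise}.\end{cases}$$
Finite values lie in $[L\lambda(y),L\lambda(y)+L)$. Set $D_0(y,b)=\min\{c(y,b),c(b,y)\}$ between clusters, and $D_0=0$ within clusters.

We will use the following observation:
$$\text{If }\lambda(b)<\lambda(y)\text{ and }c(b,y)<\infty,\text{ then (A) holds for }(y,b).\tag{3}$$
Indeed, (A) cannot hold for $(b,y)$, since every element of $s$ is smaller than $\max w$. So (B) holds for $(b,y)$. This gives $f_0-h_0=\max w$, an element of $w$ larger than $\max s$.

**Verification of (ii).** Fix $a=(t,g)$ and $y=y_w(a)=(w,h)$. Condition (A) fails for $(y,a)$, because $\max t\notin w$ and $g_0-h_0=-\max t\notin[M]$. Thus
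$$\theta:=c(y,a)=L\max w+2\tau(t)-1.$$
If $\lambda(a)>\lambda(y)$, then $c(a,y)>\theta$. If $\lambda(a)<\lambda(y)$, then $c(a,y)=\infty$ by (3). Hence $D_0(y,a)=\theta$.

Let $b=(s,f)\ne a$ lie outside the cluster of $y$. We cannot have $c(y,b)=\theta$: that would make $y$ a helper of $b$ with $s=t$, forcing $b=a$. Moreover, if $c(b,y)\le\theta$, then $\lambda(b)<\lambda(y)$, and (3) gives $c(y,b)<\theta$. It follows that $D_0(y,b)\ne\theta$, and that $D_0(y,b)<\theta$ exactly when $c(y,b)<\theta$. The latter means:
$$\text{(A) holds,}\quad\text{or}\quad\text{(B) holds and }\tau(s)<\tau(t).\tag{4}$$

Now $h_0=g_0+\max t$ does not depend on $w$, and $h_s=g_s$ when $s\ne t$. Therefore (4) says that $w$ meets the set $J(a,b)$ consisting of:

- $\max s$;
- $f_0-h_0$, if it lies in $[M]$ and exceeds $\max s$;
- $g_s-f_s$, if it lies in $[M]$, $\tau(s)<\tau(t)$ and $h_0-f_0=\max s$.

This set depends only on $a$ and $b$.

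Finally, if $b$ lies in the cluster of $y$, then $D_0(y,b)=0<\theta$ and $\max s=\max w\in w\cap J(a,b)$. So (ii) holds in this case too. ∎

### 3.3 Norms that need exponentially many reference points

A set is *acute* if any three of its points form an acute triangle. We realize the configuration by building a unit ball from difference vectors, a device used by Petty (1971) for equilateral sets.

**Proposition 3.3.** *Let $v_1,\dots,v_M\in\mathbb R^{d-4}$, with $M\ge3$, be an acute set whose pairwise distances lie in $(1,\Lambda)$. There are a norm on $\mathbb R^d$ with $|x|/\Lambda\le\|x\|\le|x|$ and a pair of uniform distributions on disjoint finite sets that is $k$-blind for all $k\le(M+4)/3$.*

*Proof.* Take $Y,\lambda,D_0$ from Lemma 3.2. Sort the unordered pairs from different clusters by $D_0$, breaking ties arbitrarily, and replace their values by $10,20,30,\dots$. This preserves the strict inequalities in (ii).

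**Splitting each site.** Replace each $y\in Y$ by two *twins* $(y,\alpha)$, $\alpha=\pm1$. Between different clusters, define a symmetric positive function $D$ by
$$D\big((y,\alpha),(a,\beta)\big)=D_0(y,a)+\begin{cases}2\alpha-(-1)^{|w|}\alpha\beta&\text{if }y=y_w(a),\\ 2\beta-(-1)^{|w|}\alpha\beta&\text{if }a=y_w(y),\\ \alpha+\beta&\text{otherwise}.\end{cases}\tag{5}$$
The cases are exclusive by (i), and the added term has absolute value at most $3$.

**Placing the points.** The planes $E_i=\{(u,iu):u\in\mathbb R^2\}\subset\mathbb R^4$, for $i\in[M]$, meet pairwise only at $0$. Let $C_i\subset E_i$ be the circle of radius $\eta$ about $0$.

Choose distinct angles $\theta_y\in(0,1)$, $y\in Y$, with no three in arithmetic progression. Place $(y,\alpha)$ at $(v_{\lambda(y)},u)$, where $u\in C_{\lambda(y)}$ has angle $\theta_y+\alpha\gamma$. Here $\gamma>0$ is less than one tenth of every gap $\big||\theta_y-\theta_a|-|\theta_y-\theta_b|\big|$ with $a\ne b$. Take $\eta<1/2$ small enough that all Euclidean distances between the placed points are less than $\Lambda$.

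**Defining the norm.** Let $\mathbb B$ be the Euclidean unit ball. Consider the differences $x-x'$ over ordered pairs of placed points in different clusters. We claim that each lies outside the convex hull of $\mathbb B$ and the differences of all other such pairs.

Let $x,x'$ lie in clusters $i,j$, and consider the functional $(v,u)\mapsto\langle v,v_i-v_j\rangle$. Its value at $x-x'$ is $|v_i-v_j|^2$. It is strictly smaller on $\mathbb B$, since $|v_i-v_j|>1$. By acuteness, $\langle v_l,v_i-v_j\rangle$ is uniquely maximized at $l=i$ and uniquely minimized at $l=j$. So the functional is also strictly smaller on differences from any other ordered pair of clusters.

A convex representation of $x-x'$ can therefore use only differences from the cluster pair $(i,j)$. Since $E_i\cap E_j=\{0\}$, it gives separate convex representations of a point of $C_i$ and a point of $C_j$ by points of those circles. Both must be trivial, which proves the claim.

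There are finitely many differences, so the claim survives small perturbations. For small $\delta>0$, each vector $(x-x')/(1+\delta D(x,x'))$ is thus an extreme point of the symmetric convex body
$$K=\operatorname{conv}\Big(\mathbb B\cup\Big\{\frac{x-x'}{1+\delta D(x,x')}\Big\}\Big).$$
Let $\|\cdot\|$ have unit ball $K$. Then $\mathbb B\subseteq K\subseteq\Lambda\mathbb B$, and between clusters
$$\|x-x'\|=1+\delta D(x,x').$$
The projection of $K$ to $\mathbb R^4$ is the Euclidean unit ball, because $2\eta<1$. Hence $\|(0,u)\|=|u|$. Distances within a cluster are therefore Euclidean and less than $1$.

**Nearest points.** Set $y_\emptyset(a)=a$. The construction has two properties.

(P1) For $a\ne b$, the comparison of the distances from $(y,\alpha)$ to $(a,\beta)$ and to $(b,\beta')$ is strict and independent of all three signs. It agrees with $D_0$ unless $y,a,b$ share a cluster.

Indeed, if both $a$ and $b$ lie in the cluster of $y$, the choice of angles decides the comparison. If exactly one does, that one is nearer. If neither does, the values of $D_0$ differ by at least $10$, while the added terms in (5) differ by at most $6$.

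(P2) If $y=y_w(a)$, with $w$ possibly empty, the twin of $a$ strictly nearest to $(y,\alpha)$ is $(a,(-1)^{|w|}\alpha)$. For every other $y$, both twins of $y$ have the same strictly nearest twin of $a$.

Between clusters, this is read from (5), whose last two cases are minimized at $\beta=-1$. If $y\ne a$ lie in one cluster, both twins of $y$ choose the twin of $a$ on their side. If $y=a$, each twin chooses itself.

**Every cell is balanced.** Let $p$ and $q$ be uniform on $Y\times\{1\}$ and $Y\times\{-1\}$. Choose $k\le(M+4)/3$ reference points among the twins. Later copies of a repeated point have empty cells and can be discarded.

Let $Z\subseteq Y$ be the set of sites used. By (P1), $Y$ is partitioned into sets $U_a$, $a\in Z$, such that both twins of each $y\in U_a$ are assigned to twins of $a$.

If only one twin of $a$ is a reference point, its cell meets the support in $U_a\times\{\pm1\}$, which is balanced.

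If both twins are reference points, (P2) shows that the cell of $(a,\beta)$ has $\mu$-mass
$$\frac{\beta}{|Y|}\sum_{w:\ y_w(a)\in U_a}(-1)^{|w|}.\tag{6}$$
By (ii) and (P1), and because $a\in U_a$, this sum runs over all subsets of
$$[M]\setminus\Big(\{\lambda(a)\}\cup\bigcup_{b\in Z\setminus\{a\}}J(a,b)\Big).$$
Since $|Z\setminus\{a\}|\le k-2$, this set has at least $M-1-3(k-2)\ge1$ elements. So (6) vanishes. ∎

*Proof of Theorem 2.2(b) and (c).* Part (b) is trivial for $d\le7$. Gerencsér and Harangi (2019) construct acute sets of $2^{n-1}+1$ points in $\mathbb R^n$. For $d\ge8$, rescale such a set with $n=d-4$ and apply Proposition 3.3. This gives $\kappa>2^{d-5}/3>2^{d-7}$.

For (c), we may assume $\varepsilon\le0.4$. By Johnson and Lindenstrauss (1984), any $M$ points of a Euclidean space embed with distortion at most $1+\varepsilon/2$ in dimension $O(\varepsilon^{-2}\log M)$. Applied to a regular simplex, this gives $M\ge3e^{cd}$ points in $\mathbb R^{d-4}$ with distances in $(1,1+\varepsilon)$, for some $c=c(\varepsilon)>0$ and all large $d$. They form an acute set because $(1+\varepsilon)^2<2$. Apply Proposition 3.3 with $\Lambda=1+\varepsilon$. ∎

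## 4 Limitations

First, our guarantees concern consistency. They do not bound the number of samples or tessellations needed to detect a given discrepancy.

Second, the blind pairs are worst cases. The Euclidean examples use exponentially different length scales, and the norms of §3.3 are built for the purpose. They do not imply that PQMass performs poorly on typical data. By Proposition 2.10, exact Euclidean blindness cannot occur when both distributions have Lebesgue densities.

Third, the Euclidean threshold $d+1$ is attained by the mixture scheme and by the $(1,d)$ scheme. For the even split and $d\ge2$, Theorem 2.1 only places the corresponding threshold between $d+1$ and $2d-1$. We have not determined it for $d\ge3$.

Finally, we leave open the exact thresholds for $L^1$ and $L^\infty$, and the base of the worst-case exponential, which lies between $2$ and $3$.

## 5 Conclusion

Drawing reference points from the data limits what a Voronoi test can see, and retessellating does not always remove that limit. In Euclidean space, $d+1$ reference points are necessary and sufficient to distinguish all distributions. This linear bound rests on the flatness of Euclidean bisectors and is unstable: a small change of norm can make the required number exponential, although it always remains at most $3^d$. The number of reference points and the choice of distance therefore jointly determine whether PQMass is consistent against all alternatives.
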